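# Flow Shop Scheduling Combined with Shortest Path: Strong NP-Hardness and an ETH-Optimal Approximation Scheme for Two Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the problem $Fm|\text{shortest path}|C_{max}$, every arc of a directed graph is a job, and one seeks an $s$–$t$ path whose jobs have the least makespan in an $m$-machine flow shop. Nip, Wang, Talla Nobibon and Leus gave a $(\frac32+\epsilon)$-approximation for two machines and asked whether this case is strongly NP-hard. We prove that it is. Assuming the Exponential Time Hypothesis (ETH), we show for every fixed $m\ge2$ that no approximation scheme runs in time $2^{o((1/\epsilon)^{1-1/m})}|I|^{O(1)}$, where $|I|$ is the input length. For two machines we match this bound with a scheme that runs in time $2^{O(\sqrt{1/\epsilon})}|I|^{O(1)}$.

## 1 Introduction

When one optimization problem selects the input of another, the combination can be much harder than either part. Shortest paths can be found in polynomial time, and so can optimal two-machine flow shop schedules (Johnson 1954). This paper determines how hard it is to choose a path so that its arcs, regarded as jobs, have a short two-machine schedule.

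Nip et al. (2013a) studied this combination for $m$ machines. They proved by a reduction from PARTITION that it is NP-hard for $m=2$. They obtained the ratio $\frac32+\epsilon$ for $m=2$, and a ratio of about $2m/3$ for every fixed $m$. They left open whether the two-machine problem is strongly NP-hard. Nip et al. (2013b) replaced the flow shop by an open shop. They found a fully polynomial-time approximation scheme (FPTAS) for two machines and, by enumerating large jobs, a polynomial-time approximation scheme for every fixed $m$; see also Nip et al. (2016).

The min-max shortest path problem with a fixed number of weights also has an FPTAS (Aissi et al. 2006). The machine loads alone therefore cannot cause strong NP-hardness. Strong inapproximability results are now known for min-max shortest paths (Carlson et al. 2026) and for flow shops (Ma et al. 2027), but they require a growing number of weights or machines.

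For fixed $m$, we ask how the running time must grow as the ratio $1+\epsilon$ approaches one. Chen et al. (2013) studied this question for parallel machines under the ETH. The result closest in form to ours is due to Chen et al. (2021), who showed that $\sqrt{1/\epsilon}$ is essentially the right exponent for $\ell_q$-norm load balancing.

The following example shows where the difficulty comes from. The two-machine jobs $(0,1),(1,2),\dots,(k-1,k)$ keep the second machine busy without interruption, because each job provides just enough work to cover the first operation of the next. Thus a schedule of length $\Theta(k^2)$ contains $k$ tight constraints. We let the path encode one Boolean condition in every other constraint. With $m$ machines, we fit $k$ conditions into a schedule of length $O(k^{m/(m-1)})$.

Write $C^*$ for the optimal makespan. Our results are the following.

1. The two-machine problem is strongly NP-hard, and it has no FPTAS unless P = NP.
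2. Under the ETH, for every fixed $m\ge2$, there is no approximation scheme with running time $2^{o((1/\epsilon)^{1-1/m})}|I|^{O(1)}$ and no exact algorithm with running time $2^{o((C^*)^{1-1/m})}|I|^{O(1)}$.
3. For $m=2$, both bounds are attained up to a constant factor in the exponent. In particular, the ratio $1+1/\log^2|I|$ is achievable in polynomial time, while under the ETH the ratio $1+o(1/\log^2|I|)$ is not.

What is new in the third result is the running time, rather than the existence of some scheme. For $m\ge3$ we do not give a matching scheme. We give only an exact algorithm, with exponent $1-1/(m+1)$ in place of $1-1/m$.

Section 2 contains the definitions and tools. Section 3 proves the lower bounds, Section 4 presents the algorithms, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Problem Description

**Definition 1.** An instance $I$ of $Fm|\text{shortest path}|C_{max}$ consists of a directed graph with $n$ arcs, two vertices $s$ and $t$, and a job $J_j$ with nonnegative integer processing times $(p_{1j},\dots,p_{mj})$ for each arc. A solution is an $s$–$t$ path together with a nonpreemptive flow shop schedule of its jobs on machines $M_1,\dots,M_m$. The objective is to minimize the makespan.

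Different machines may process the jobs in different orders. An operation of length zero takes its turn on its machine like any other, although the lower bounds do not depend on this convention. Some optimal schedule has integer starting times, so $C^*$ is an integer.

For a walk $P$, let $J_P$ be the multiset of its jobs. Removing cycles from a walk does not increase its optimal makespan, so our algorithms may work with walks. We write $X+Z$ for the sum of two multisets.

The FD algorithm of Nip et al. (2013a) takes a shortest path for the weights $\sum_i p_{ij}$. In polynomial time it returns a solution whose makespan $U$ satisfies $C^*\le U\le mC^*$.

### 2.2 The Makespan on Two Machines

For $m=2$, write $(a_j,b_j)=(p_{1j},p_{2j})$. In this subsection the times may be rational. Johnson's rule first takes the jobs with $a_j\le b_j$ by nondecreasing $a_j$, and then the others by nonincreasing $b_j$. This order is optimal (Johnson 1954).

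For a multiset $X$ of jobs, let $C(X)$ be its optimal makespan, and let $a(X)$ and $b(X)$ be the two machine loads. Let $\mu(X)=\max_{j\in X}\min\{a_j,b_j\}$, with $\mu(\emptyset)=0$. Writing $x^+=\max\{x,0\}$, define
$$D_X(\tau)=\sum_{j\in X:\,a_j<\tau}(b_j-a_j)^+,\qquad E_X(\tau)=\sum_{j\in X:\,b_j<\tau}(a_j-b_j)^+,$$
and
$$\Gamma(X)=\max_{\tau\in\mathbb Z,\ 0\le\tau\le\mu(X)}\ \max\{\,b(X)+\tau-D_X(\tau),\ a(X)+\tau-E_X(\tau)\,\}.$$
The next lemma is a rounded form of the usual critical-job formula.

**Lemma 1.** $\Gamma(X)\le C(X)\le\Gamma(X)+1$.

*Proof.* Assume $X\ne\emptyset$ and number the jobs in Johnson's order. Then $C(X)=\max_\nu\Lambda_\nu$, where
$$\Lambda_\nu=\sum_{j\le\nu}a_j+\sum_{j\ge\nu}b_j=b(X)+a_\nu-\sum_{j<\nu}(b_j-a_j)=a(X)+b_\nu-\sum_{j>\nu}(a_j-b_j).$$
Let $\tau\le\mu(X)$. The first job $\nu$ with $a_\nu\ge\tau$ satisfies $\Lambda_\nu\ge b(X)+\tau-D_X(\tau)$. The last job $\nu$ with $b_\nu\ge\tau$ satisfies $\Lambda_\nu\ge a(X)+\tau-E_X(\tau)$. This proves the first inequality.

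Conversely, suppose that $a_\nu\le b_\nu$, and put $\tau=\lfloor a_\nu\rfloor\le\mu(X)$. Every job before $\nu$ has $b_j\ge a_j$, and every job that contributes a positive amount to $D_X(\tau)$ comes before $\nu$. Hence $\Lambda_\nu\le b(X)+\tau+1-D_X(\tau)$. The case $a_\nu>b_\nu$ is symmetric. $\Box$

### 2.3 The ETH and Two Counting Bounds

The ETH states that, for some $\delta'>0$, 3-SAT with $v$ variables cannot be decided in time $O(2^{\delta'v})$. By the sparsification lemma of Impagliazzo et al. (2001), it implies that for some $\delta>0$, 3-SAT with $c$ clauses cannot be decided in time $2^{\delta c}c^{O(1)}$. All algorithms in this paper are deterministic.

We also use two standard estimates for partitions.

**Lemma 2.**

(a) Let $W>0$. At most $2\exp(2\sqrt W)$ sets of nonnegative integers have sum at most $W$, and each of them has at most $1+\sqrt{2W}$ elements.

(b) Let $m$ be fixed and $W\ge1$. The number of multisets of nonzero vectors in $\mathbb Z_{\ge0}^m$ whose entries total at most $W$ is $2^{O(W^{m/(m+1)})}$.

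*Proof.* (a) For $\theta>0$, the number of sets is at most
$$e^{\theta W}\prod_{i\ge0}(1+e^{-\theta i})\le2\exp(\theta W+1/\theta).$$
Take $\theta=W^{-1/2}$. A set with $r$ elements has sum at least $(r-1)^2/2$.

(b) For $0<\theta\le1$, the number of multisets is at most $e^{\theta W}\prod_{v\ne0}(1-e^{-\theta\|v\|_1})^{-1}$. The logarithm of the product is
$$\sum_{h\ge1}\frac{(1-e^{-\theta h})^{-m}-1}{h}\le\sum_{h\ge1}\frac{(1+1/(\theta h))^m-1}{h}\le\sum_{h\ge1}\frac{2^m\theta^{-m}}{h^2}.$$
Take $\theta=W^{-1/(m+1)}$. $\Box$

## 3 Computational Complexity of $Fm|\text{shortest path}|C_{max}$

Both reductions use a graph of the kind familiar from paths with forbidden pairs (Gabow et al. 1976).

Let $\Phi$ be a 3-SAT formula with $c$ clauses. For every clause and every variable in it, create a positive and a negative *link*. Number the links $0,\dots,k-1$, where $k\le6c$. A truth value of the variable gives a bit to each of the two links. If the value is true, the positive link gets 1 and the negative link gets 0. If it is false, the bits are reversed.

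The graph is a series of *stages* leading from $s$ to $t$. Each stage consists of parallel directed paths, called *branches*, so the graph is series-parallel.

- Each variable has a stage with one branch for each truth value.
- Each clause has a stage with one branch for each satisfying assignment of its own variables. There are at most seven such assignments.

An $s$–$t$ path therefore gives link $\ell$ two bits: a bit $x_\ell$ from the variable stage and a bit $y_\ell$ from the clause stage. The formula is satisfiable if and only if some path has $x=y$. Since links come in complementary pairs, every path satisfies
$$\sum_\ell x_\ell=\sum_\ell y_\ell=k/2.\tag{1}$$

Suppose that the processing times of a job depend only on $x_\ell$. We can put this job on every path by adding one arc, with the appropriate times, to each branch of the stage that determines $x_\ell$. The same holds for $y_\ell$. Jobs that depend on no bit go into an extra stage with a single branch. It thus suffices to describe the jobs of a path in terms of $x$ and $y$, with each job depending on at most one bit.

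### 3.1 Two Machines

**Theorem 1.** $F2|\text{shortest path}|C_{max}$ is strongly NP-hard, even if the graph is series-parallel and $p_{2j}=p_{1j}+1$ for every job. It has no FPTAS unless P = NP.

*Proof.* For each link $\ell$, give the path the two jobs
$$(2\ell+1-x_\ell,\ 2\ell+2-x_\ell)\qquad\text{and}\qquad(2\ell+y_\ell,\ 2\ell+1+y_\ell).$$
By (1), the job multiset $X$ of every path satisfies
$$b(X)=\sum_{\ell=0}^{k-1}(4\ell+3+y_\ell-x_\ell)=k(2k+1)=:C_0.$$

If $x=y$, the jobs are $(0,1),(1,2),\dots,(2k-1,2k)$. In this order they leave no idle time on $M_2$, so $C(X)=C_0$.

If $x\ne y$, then by (1) some link has $x_\ell=0$ and $y_\ell=1$. Both of its jobs equal $(2\ell+1,2\ell+2)$, so $\mu(X)\ge2\ell+1$. The jobs with $a_j<2\ell+1$ are exactly the $2\ell$ jobs of the earlier links, so $D_X(2\ell+1)=2\ell$. Lemma 1 gives $C(X)\ge C_0+1$.

Hence $\Phi$ is satisfiable if and only if $C^*\le C_0$. All numbers are polynomially bounded, and an FPTAS with $\epsilon=1/(2C_0)$ would decide $\Phi$. $\Box$

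### 3.2 A Fixed Number of Machines

The jobs $(0,1),(1,2),\dots$ are the windows of length two of an increasing sequence. More generally, the windows of length $m$ of a sequence fit together on $m$ machines without waiting. This is the domino structure of no-idle, no-wait schedules (Billaut et al. 2019). To force the order of the jobs, we need a long sequence of small numbers in which no window of length $m-1$ is dominated by an earlier one.

**Lemma 3.** Let $L\ge d\ge2$ be integers and let $K=dL^d$. In time polynomial in $K$ one can construct integers $z_1,\dots,z_K\in[0,2d^2L)$ with the following property. Whenever $1\le j<h\le K-d+1$, there is an $i\in\{0,\dots,d-1\}$ with $z_{h+i}>z_{j+i}$.

*Proof.* For an integer $u\ge0$, define the base-$L$ digits
$$g_i(u)=\lfloor u/L^{i-1}\rfloor\bmod L\quad(1\le i<d),\qquad g_d(u)=\lfloor u/L^{d-1}\rfloor.$$
Let $f_i(u)=g_i(u)+g_i(u+1)+\dots+g_i(u+i-1)$. For $0\le u<L^d$, every digit in this sum is at most $L$, so $0\le f_i(u)\le dL$. Put $R=dL+1$ and
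$$z_{du+i}=(i-1)R+f_i(u)\qquad(0\le u<L^d,\ 1\le i\le d).$$
These numbers lie in the stated range.

*Case 1: $j\not\equiv h\pmod d$.* Choose $i$ so that $d$ divides $h+i$. Then $z_{h+i}\ge(d-1)R>z_{j+i}$.

*Case 2: $j\equiv h\pmod d$.* Fix $a\in\{0,\dots,d-1\}$ and consider the window of length $d$ that starts at $du+a+1$. Apart from fixed offsets and a fixed cyclic shift, it is the vector $(f_1(u_1),\dots,f_d(u_d))$, where $u_i=u+1$ for $i\le a$ and $u_i=u$ for $i>a$. When $u$ grows by one, coordinate $i$ changes by
$$g_i(u_i+i)-g_i(u_i).$$
The intervals $(u_i,u_i+i]$ are nested and grow with $i$.

Suppose that coordinate $l$ decreases. Then $g_l(v)<g_l(v-1)$ for some $v\in(u_l,u_l+l]$. So $v$ is a multiple of $L$, and the carry from $v-1$ to $v$ increases some digit $i>l$. Digit $i$ changes only at multiples of $L$. The interval $(u_i,u_i+i]$ contains $v$ and, since $i\le L$, no other multiple of $L$. Therefore coordinate $i$ increases.

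Coordinate 1 always changes, and we have just shown that the highest coordinate that changes must increase. Hence the vector is strictly increasing in $u$ in the lexicographic order that begins with coordinate $d$. A later window therefore exceeds an earlier one in some position. $\Box$

**Lemma 4.** Fix $m\ge2$. From $\Phi$ one can construct in polynomial time an integer $C_0=O(c^{m/(m-1)})$ and a series-parallel instance with $C^*\le mC_0$, such that $\Phi$ is satisfiable if and only if $C^*\le C_0$.

*Proof.* For $m=2$, use the construction of Theorem 1, in which both loads are at most $C_0$.

Let $m\ge3$ and $d=m-1$. Apply Lemma 3 with the least $L\ge d$ for which $K=dL^d\ge(k+1)(m+1)$. Then $K=O(k)$ and $L=O(k^{1/d})$. Put $Q=4d^2L$ and $r_\ell=(\ell+1)(m+1)$.

For $\xi\in\{0,1\}^k$, let $\beta_{r_\ell}(\xi)=\xi_\ell$ and $\beta_{r_\ell+1}(\xi)=1-\xi_\ell$ for every link $\ell$, and let $\beta_r(\xi)=0$ for all other $r$. Define
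$$\lambda_r(\xi)=\begin{cases}Q+2z_r+\beta_r(\xi)&\text{if }1\le r\le K,\\0&\text{otherwise.}\end{cases}$$
Every positive value lies in $[Q,2Q)$.

For $1-d\le j\le K$, let $J_j(\xi)$ be the job with times $(\lambda_j(\xi),\dots,\lambda_{j+d}(\xi))$. The bit $\xi_\ell$ affects only the jobs with $r_\ell-d\le j\le r_\ell+1$, and these ranges are disjoint for different links. We may therefore give each path the jobs
$$J_j=\begin{cases}J_j(y)&\text{if }j\in\{r_\ell,r_\ell+1\}\text{ for some }\ell,\\J_j(x)&\text{otherwise.}\end{cases}$$

Every machine has one positive operation for each $r=1,\dots,K$. The $\beta$-terms of link $\ell$ contribute $x_\ell+1-y_\ell$ to the load of $M_2$, and 1 to every other load. By (1), on every path all machines have the same load
$$C_0=k+\sum_{r=1}^K(Q+2z_r)=O(k^{1+1/d})=O(c^{m/(m-1)}).$$
In particular, $C^*\le mC_0$.

Fix a path and put $T_r=\sum_{u\le r}\lambda_u(x)$ for every integer $r$. Then $T_0=0$ and $T_K=C_0$.

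*Case 1: $x=y$.* Process $J_j$ on $M_i$ during $[T_{i+j-2},T_{i+j-1}]$. This is a feasible schedule with makespan $C_0$.

*Case 2: $x\ne y$.* Suppose that some schedule has makespan at most $C_0$. Then every machine is busy throughout $[0,C_0]$.

Let $\ell$ be the first link with $x_\ell\ne y_\ell$, so that $J_j=J_j(x)$ for all $j<r_\ell$. Call such a job *punctual* if, on every machine $M_i$ where its operation is positive, that operation occupies $[T_{i+j-2},T_{i+j-1}]$. We show by induction that all these jobs are punctual, and then reach a contradiction at $j=r_\ell$.

Let $1-d\le j\le r_\ell$, and assume that all jobs of smaller index are punctual. Put $i_0=\max\{1,2-j\}$. For $i_0\le i\le m$ we have $1\le i+j-1\le K$. On $M_i$, the jobs of smaller index fill exactly $[0,T_{i+j-2}]$, and $T_{i+j-2}<C_0$. Hence a positive operation of some job $J_{h_i}$ with $h_i\ge j$ starts on $M_i$ at time $T_{i+j-2}$.

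Let $i_0\le i<m$ and $h=h_{i+1}$. The operation of $J_h$ on $M_{i+1}$ is positive, so $h+i\le K$. Also $h+i-1\ge j+i-1\ge1$. Thus the operation of $J_h$ on $M_i$ is positive as well, and it must lie within $[T_{i+j-2},T_{i+j-1}]$. This interval is shorter than $2Q$ and begins with the operation of $J_{h_i}$. It cannot hold two positive operations, so $h_i=h_{i+1}$. Consequently all the $h_i$ equal one index $h$, and
$$p_{ih}\le\lambda_{i+j-1}(x)\qquad(i_0\le i\le d).\tag{2}$$

We claim that $h=j$.

- Suppose that $j\le0$. Then $i_0\ge2$, and $J_h$ starts a positive operation on $M_{i_0}$ at time 0. This gives $0\le h-j<K$. Its operation on $M_{i_0-1}$ corresponds to $r=h-j$ and must have length zero. Hence $h=j$.
- Suppose that $j\ge1$. Then $i_0=1$ and $h+d\le K$. By (2), $2z_{h+i-1}\le2z_{j+i-1}+1$, and hence $z_{h+i-1}\le z_{j+i-1}$, for $i=1,\dots,d$. Lemma 3 gives $h=j$.

If $j<r_\ell$, it follows that $J_j$ is punctual, which completes the induction. If $j=r_\ell$, apply (2) with $i=1$ and $i=2$, which is possible because $d\ge2$. We obtain $y_\ell\le x_\ell$ and $1-y_\ell\le1-x_\ell$, a contradiction. $\Box$

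**Theorem 2.** Assume the ETH. For every fixed $m\ge2$ there is a $\gamma>0$ such that $Fm|\text{shortest path}|C_{max}$ has none of the following, even on series-parallel graphs:

(i) an approximation scheme with running time $2^{\gamma(1/\epsilon)^{1-1/m}}|I|^{O(1)}$;

(ii) an exact algorithm with running time $2^{\gamma(C^*)^{1-1/m}}|I|^{O(1)}$;

(iii) a polynomial-time algorithm with ratio $1+o\big((\log|I|)^{-m/(m-1)}\big)$.

*Proof.* In Lemma 4 we have $(mC_0)^{1-1/m}\le\kappa c$, where $\kappa$ depends only on $m$. Since $C^*$ is an integer, a solution within the ratio $1+1/(2C_0)$ decides $\Phi$. An algorithm as in (i) or (ii) would therefore decide $\Phi$ in time $2^{\gamma\kappa c}c^{O(1)}$. This contradicts the ETH for $\gamma=\delta/\kappa$.

For (iii), suppose that the algorithm runs in time $O(|I|^p)$, and put $\eta=\delta/p$. Add a stage consisting of a single branch with $2^{\lceil\eta c\rceil}$ jobs whose times are all zero. The optimum is unchanged, and $2^{\eta c}\le|I|\le2^{\eta c}c^{O(1)}$. The ratio becomes $1+o(c^{-m/(m-1)})$, which is less than $1+1/(2C_0)$ for large $c$. Again $\Phi$ is decided in time $2^{\delta c}c^{O(1)}$. $\Box$

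## 4 Exact and Approximation Algorithms

### 4.1 An Enumeration Algorithm for Fixed $m$

A simple enumeration shows that the exponent in Theorem 2(ii) cannot be raised much.

**Theorem 3.** For fixed $m$, $Fm|\text{shortest path}|C_{max}$ can be solved exactly in time $2^{O((C^*)^{1-1/(m+1)})}|I|^{O(1)}$.

*Proof.* Obtain $U$ from the FD algorithm, and assume $U>0$. Jobs whose times are all zero can be processed at time 0, so we leave them out of all multisets. Let $\mathcal X$ be the family in Lemma 2(b) with $W=mU$. It contains the job multiset of an optimal path. A graph search on pairs consisting of a vertex and a member of $\mathcal X$ finds every $X\in\mathcal X$ that arises from an $s$–$t$ walk, together with such a walk.

For each such $X$, we find an optimal schedule as a shortest path among configurations. A configuration records, for each machine, the multiset of waiting jobs and the job in process, if any, with its integer remaining time. There are at most $(|\mathcal X|^2(W+1))^m$ configurations. Starting a waiting job on a free machine costs 0, and so does passing on a job whose remaining time is zero. When no remaining time is zero, one unit of time may elapse at cost 1.

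Take the best walk and remove its cycles. Since $W\le m^2C^*$, Lemma 2(b) gives the running time. $\Box$

### 4.2 An Improved Algorithm for Two Machines

For two machines, Theorem 3 has the exponent $2/3$. We now lower it to $1/2$ and also obtain an approximation scheme.

As in Aissi et al. (2006), we keep one partial solution for each rounded description. Two further ideas are needed. First, we describe a set of jobs by running maxima, which take few values. Second, we build walks by repeated halving, in the manner of Savitch (1970), and describe smaller pieces more accurately. Using the finest accuracy throughout would add a logarithmic factor to our bound on the exponent.

The processing times will be scaled to rationals in $[0,N]$, where $N$ is an integer of order $1/\epsilon$. All multisets below consist of such jobs. For $\tau=0,\dots,N$, define
$$\phi_X(\tau)=\max_{\sigma\in\{0,\dots,\tau\}}(\sigma-D_X(\sigma)),\qquad\psi_X(\tau)=\max_{\sigma\in\{0,\dots,\tau\}}(\sigma-E_X(\sigma)).$$

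**Definition 2.** For a positive integer $q$, the *$q$-signature* of $X$ consists of the three numbers $\lfloor\mu(X)\rfloor$, $\lfloor qa(X)\rfloor$, $\lfloor qb(X)\rfloor$ and the two sequences $(\lfloor q\phi_X(\tau)\rfloor)_{\tau=0}^N$ and $(\lfloor q\psi_X(\tau)\rfloor)_{\tau=0}^N$. The signature of a walk $P$ is that of $J_P$.

**Lemma 5.** If $X$ and $X'$ have the same $q$-signature, then $\Gamma(X'+Z)\le\Gamma(X+Z)+2/q$ for every $Z$.

*Proof.* The integer $M=\lfloor\mu(X+Z)\rfloor\le N$ is unchanged when $X$ is replaced by $X'$. We have $D_{X+Z}=D_X+D_Z$, and $D_Z$ is nondecreasing. Therefore, over integers $\tau$,
$$\max_{0\le\tau\le M}\big(\tau-D_{X+Z}(\tau)\big)=\max_{0\le\tau\le M}\big(\phi_X(\tau)-D_Z(\tau)\big).$$
Replacing $X$ by $X'$ changes the right side by less than $1/q$. It also changes $b(X+Z)$ by less than $1/q$. The terms of $\Gamma$ that involve $a$ and $E$ are treated in the same way. $\Box$

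**Lemma 6.** Let $W>0$. As $X$ ranges over the multisets with $\sum_{j\in X}\min\{a_j,b_j\}\le W$, each of the two sequences in the $q$-signature takes at most
$$4N\exp(4\sqrt W)\,(q+1)^{1+\sqrt{2W}}$$
different values.

*Proof.* By symmetry it suffices to consider $g(\tau)=\lfloor q\phi_X(\tau)\rfloor$. Put $f(\tau)=q\tau-\lceil qD_X(\tau)\rceil$. Then $g(0)=0$ and
$$g(\tau+1)=\max\{g(\tau),f(\tau+1)\},\qquad f(\tau+1)\le f(\tau)+q\le g(\tau)+q.$$
So the increments $\Delta(\tau)=g(\tau+1)-g(\tau)$, for $0\le\tau<N$, lie in $\{0,\dots,q\}$.

Let $\tau_1<\dots<\tau_r$ be the distinct values of $\lfloor a_j\rfloor$ among the jobs of $X$ with $a_j<b_j$. They are less than $N$, and their sum is at most $W$. Put $\tau_{r+1}=N$. If $\tau$ is not one of the $\tau_i$, then $D_X(\tau+1)=D_X(\tau)$, and so $f(\tau+1)=f(\tau)+q$.

It follows that $\Delta(\tau)=q$ for $\tau<\tau_1$. Moreover, if $\Delta(\tau-1)>0$, then $g(\tau)=f(\tau)$, so $\Delta(\tau)=q$ unless $\tau$ is one of the $\tau_i$. On each block $\tau_i\le\tau<\tau_{i+1}$, the increments therefore have the form
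$$0,\dots,0,\ v_i,\ q,\dots,q,$$
where $v_i\in\{0,\dots,q\}$ stands at some position $u_i$ and either run may be empty.

The numbers $u_1,\dots,u_{r-1}$ are distinct and satisfy $u_i<\tau_{i+1}$, so their sum is also at most $W$. The sequence $g$ is determined by the sets $\{\tau_1,\dots,\tau_r\}$ and $\{u_1,\dots,u_{r-1}\}$, the number $u_r<N$, and the values $v_1,\dots,v_r$. Lemma 2(a) now gives the bound. $\Box$

We call the resulting method the HS algorithm, for halving and signatures.

**Algorithm 1: The HS algorithm** (for $0<\epsilon\le1$)

1. Run the FD algorithm to obtain $U$. If $U=0$, return its solution. Otherwise delete the arcs with $a_j+b_j>U$, set $N=\lceil10/\epsilon\rceil$, and multiply all times by $N/U$.
2. Give each arc the size $w_j=\min\{a_j,b_j\}+1/n$. The size $w(P)$ of a walk is the sum of the sizes of its arcs. Set $H=\lceil\log_2(2Nn)\rceil$, and for $0\le h\le H$ set $W_h=2N/2^h$ and $q_h=4^h$.
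3. Let $R_H(u,v)$ consist of the empty walk if $u=v$, and let it be empty otherwise.
4. For $h=H-1,\dots,0$ and every pair of vertices $u,v$:
   - Take as candidates the walks in $R_{h+1}(u,v)$ and all concatenations $P_1eP_2$, where $e=(u',v')$ is an arc, $P_1\in R_{h+1}(u,u')$ and $P_2\in R_{h+1}(v',v)$.
   - Discard the candidates of size at least $W_h$.
   - For each $q_h$-signature that remains, put one candidate of least size with that signature into $R_h(u,v)$.
5. Choose $P\in R_0(s,t)$ with least $\Gamma(J_P)$. Remove its cycles, and return the resulting path with the schedule given by Johnson's rule.

We first bound the running time. A stored walk has fewer than $2Nn$ arcs, so its loads are at most $2N^2n$. Also $q_h\le(4Nn)^2$. Hence the three numbers in a signature have $(Nn)^{O(1)}$ possible values. By Lemma 6,
$$|R_h(u,v)|\le(Nn)^{O(1)}\exp(8\sqrt{W_h})\,(q_h+1)^{2\sqrt{2W_h}}.$$
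Uniformly in $h$, we have
$$\sqrt{W_h}\,\log_2(q_h+1)\le(2h+1)\,2^{-h/2}\sqrt{2N}=O(\sqrt N).$$
Thus $|R_h(u,v)|\le2^{O(\sqrt N)}n^{O(1)}$. Each candidate is formed from an arc and at most two stored walks, and its signature can be computed in time polynomial in $N$ and $|I|$. The total time is $2^{O(\sqrt N)}|I|^{O(1)}$.

**Theorem 4.** For every $0<\epsilon\le1$, the HS algorithm is a $(1+\epsilon)$-approximation for $F2|\text{shortest path}|C_{max}$ on arbitrary directed graphs, and it runs in time $2^{O(\sqrt{1/\epsilon})}|I|^{O(1)}$.

*Proof.* It remains to prove the ratio. Define $\eta_H=0$ and $\eta_h=2\eta_{h+1}+2/q_h$. Then
$$\eta_0=\sum_{h=0}^{H-1}2^h\cdot\frac2{4^h}<4.$$
We claim that for every $u$–$v$ walk $P$ with $w(P)<W_h$, some $P'\in R_h(u,v)$ satisfies
$$w(P')\le w(P)\qquad\text{and}\qquad\Gamma(J_{P'}+Z)\le\Gamma(J_P+Z)+\eta_h\ \text{ for every }Z.\tag{3}$$

For $h=H$ we have $W_H\le1/n$, so $P$ is empty and the claim holds. Let $h<H$ and assume the claim for $h+1$. We first find a candidate $P''$ that satisfies (3) with $2\eta_{h+1}$ in place of $\eta_h$.

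*Case 1: $w(P)<W_{h+1}$.* The induction hypothesis provides such a $P''$ in $R_{h+1}(u,v)$.

*Case 2: $w(P)\ge W_{h+1}$.* Write $P=P_1eP_2$, where $e$ is the first arc at which the accumulated size reaches $W_{h+1}=W_h/2$. Both $P_1$ and $P_2$ have size less than $W_{h+1}$. Let $P_1'$ and $P_2'$ be the stored walks given by the induction hypothesis, and put $P''=P_1'eP_2'$. Since (3) holds for every $Z$, we can replace $P_1$ and $P_2$ one after the other. Each replacement increases $\Gamma$ by at most $\eta_{h+1}$, and neither increases the size.

In both cases $w(P'')\le w(P)<W_h$, so $P''$ is not discarded. The algorithm stores a walk $P'$ with the same $q_h$-signature and no greater size. By Lemma 5, this walk satisfies (3), and the claim follows.

Let $P^*$ be an optimal path. None of its arcs is deleted in Step 1. After scaling, $N/2\le C^*\le N$, and hence $w(P^*)\le N+1<W_0$. Apply (3) with $h=0$ and $Z=\emptyset$. By Lemma 1, the returned makespan is at most
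$$\Gamma(J_{P^*})+\eta_0+1\le C^*+5\le(1+10/N)\,C^*\le(1+\epsilon)\,C^*.\qquad\Box$$

**Corollary 1.** $F2|\text{shortest path}|C_{max}$ can be solved exactly in time $2^{O(\sqrt{C^*})}|I|^{O(1)}$. It can be approximated within $1+1/\log^2|I|$ in polynomial time.

*Proof.* With $\epsilon=1/(U+1)$, the returned makespan in the original units is an integer less than $C^*+1$, and $U\le2C^*$. For the second statement, take $\epsilon=1/\lceil\log^2|I|\rceil$. $\Box$

## 5 Conclusions

The two-machine combination of flow shop scheduling and shortest path is strongly NP-hard. Unlike its open shop counterpart, it has no FPTAS unless P = NP. Under the ETH, the best possible dependence of an approximation scheme on $\epsilon$ is $2^{\Theta(\sqrt{1/\epsilon})}$, and all three lower bounds of Theorem 2 are tight for $m=2$. Under the same hypothesis, three machines are strictly harder than two.

Two questions remain for $m\ge3$. For exact algorithms, the best exponent lies between $1-1/m$ (under the ETH) and $1-1/(m+1)$, and we have not closed this gap. For approximation schemes, we do not know whether the exponent $1-1/m$ can be attained.
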